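# Prediction Error Beyond Mean Square and Directional FDR Control for Sparse GLMs with Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse generalized linear models (GLMs) are often studied with covariates that are bounded but not jointly sub-Gaussian. Debiasing then leaves a Taylor remainder governed by the fourth moment of the pilot estimator's prediction error. We ask how small this moment can be made. For sparsity $s$, we determine the minimax in-sample $L_q$ prediction error over bounded designs, up to constants, for every $q\in[2,\infty]$. It is $\sqrt{s\log p/n}$ for $q<4$ and $s^{1-2/q}\log^{1/q}(es)\sqrt{\log p/n}$ for $q\ge4$. One estimator attains all these rates, whereas the optimally tuned Lasso attains only $s^{1-1/q}\sqrt{\log p/n}$. This loss matters for testing: with a Lasso pilot, the directional false discovery rate (FDR) can tend to one once $s\gg(n/\log p)^{1/3}$, and the exponent $1/3$ is sharp. With better pilots, one of them computable in polynomial time, we control the directional FDR for $s=o(\sqrt n/\log^{5/2}p)$. The only assumptions on the design are boundedness and a lower eigenvalue bound.

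## 1 Introduction

Inference for high-dimensional GLMs usually starts from a penalized pilot estimator and corrects its bias by a weighted average of residuals (van de Geer et al., 2014; Javanmard and Montanari, 2014). Javanmard and Javadi (2019) used such statistics to control the directional FDR, which counts wrong signs as errors, in linear models. Cui, Jia, Xiao and Zhang (2021) extended the approach to GLMs with bounded covariates and sub-Gaussian responses. Their GMT procedure combines the Lasso with the CLIME estimator (Cai, Liu and Luo, 2011) of the inverse information matrix $\Theta$. It requires $s=o(n^{1/4}/\log p)$ and $O(\sqrt{\log p})$ nonzero entries in each row of $\Theta$.

Results that reach $s\approx\sqrt n$ also ask for more than a bounded, well-conditioned design. Van de Geer et al. (2014) bound the projections of each covariate on the others. Ma, Cai and Li (2021) allow $s=o(\sqrt n/\log^{5/2}p)$ in logistic regression with an approximately sparse precision matrix. Guo et al. (2021) and Cai, Guo and Ma (2023) drop that sparsity but take the rows of the design to be sub-Gaussian vectors. For linear models, Voltarelli and Oliveira (2026) weaken the tail conditions while keeping an equivalence of fourth and second moments.

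In a GLM such assumptions serve a specific purpose. If the pilot has error $\Delta$ and the correction has weights $a_i$, the nonlinearity leaves a remainder of order $n^{-1}\sum_i|a_i|(x_i^T\Delta)^2$. An eigenvalue condition controls only the second moment of the weights, and

$$\sup_{n^{-1}\sum_i a_i^2\le1}\ \frac1n\sum_i|a_i|(x_i^T\Delta)^2=\Big\{\frac1n\sum_i(x_i^T\Delta)^4\Big\}^{1/2}.$$

So the relevant loss for the pilot is the $L_4$ prediction error.

Our goal is to find the best possible $L_q$ prediction error under a bounded design, and to see what the answer implies for sign discovery. The case $q=2$ is classical (Raskutti, Wainwright and Yu, 2011). For a single dense linear functional, Cai and Guo (2017) found confidence intervals of minimax length $s\sqrt{\log p/n}$. Goldenshluger (2009) studied convex aggregation in $L_q$, but his remainder is at least of order $\sqrt{p/n}$. For $2<q<\infty$ and $p\ge n$, the best general bound we know is $s^{1-1/q}\sqrt{\log p/n}$, obtained by interpolating the usual oracle inequalities.

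This article makes three contributions. First, we find the minimax rate for every $q$, logarithms included. It has an elbow at $q=4$, and it improves on the Lasso by a power of $s$ whenever $2<q<\infty$. Second, we show that Lasso-based directional FDR control breaks down at cube-root sparsity. Third, we restore square-root sparsity, with the same signal threshold for full power as in Cui et al. (2021) and no sparsity, row-norm or weak-correlation condition on $\Theta$.

Section 2 gives the model and the prediction results, and Section 3 treats multiple testing. All proofs are in the Supplementary Materials.

## 2 Notations, Model Settings and Oracle Inequalities

### 2.1 Notations

The design $X\in\mathbb R^{n\times p}$ has rows $x_i$ and columns $X_j$, and $Y=(y_1,\dots,y_n)^T$. Put

$$\ell=\log(2p),\qquad \lambda_0=\sqrt{\ell/n}.$$

Functions, products and inequalities act coordinatewise on $\mathbb R^n$. We write $P_nf=n^{-1}\sum_if_i$, $\|f\|_{n,q}=(P_n|f|^q)^{1/q}$ and $\|f\|_{n,\infty}=\|f\|_\infty$. The unit vectors are $e_j$, and $1_J$ is the indicator vector of $J$. The cone $\mathcal C_s$ consists of all $u\in\mathbb R^p$ with $\|u_{J^c}\|_1\le3\|u_J\|_1$ for some $|J|\le s$. On it, $\|u\|_1\le4\sqrt s\|u\|_2$. Let $G(t)=2-2\Phi(t)$, and let $a_n\ll b_n$ mean $a_n=o(b_n)$. Constants $c,C$ depend only on the model constants below unless indicated otherwise.

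### 2.2 Model settings and regularity conditions

We use the sub-Gaussian GLM of Cui et al. (2021),

$$y_i=\dot b(x_i^T\beta^0)+\varepsilon_i ,$$

with $b$ convex and twice differentiable. The support $S$ of $\beta^0$ has size $s_0\le s$, where $s\ge1$. In this section $X$ is fixed.

- **(C1)** $\max_i\|x_i\|_\infty\le1$.
- **(C2)** $\|\beta^0\|_1\le B$.
- **(C3)** $\|Xu\|_{n,2}^2\ge\kappa\|u\|_2^2$ for all $u\in\mathcal C_s$, where $\kappa>0$.
- **(C4)** Given $X$, the $\varepsilon_i$ are independent, have variance $\ddot b(x_i^T\beta^0)$, and satisfy $\mathbb Ee^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all real $t$. On $[-B-1,B+1]$, $\ddot b$ is Lipschitz and $0<b_-\le\ddot b\le b_+$.

For weights $w\in[1,\infty)^n$, the *weighted Lasso* minimizes

$$\frac1n\sum_iw_i\{b(x_i^T\beta)-y_ix_i^T\beta\}+\lambda\|\beta\|_1. \tag{1}$$

The default penalty is $\lambda=6\sigma\|w\|_{n,2}\lambda_0$. The ordinary Lasso has $w\equiv1$.

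### 2.3 Oracle inequalities and minimax rates

Section B.1 constructs from $X$ a probability distribution $\mu$ on sign patterns $\phi\in\{-1,0,1\}^n$. Put $H(\phi)=2\ell+\log\{1/\mu(\phi)\}$. The *multiscale Dantzig selector* $\widetilde\beta$ minimizes $\|\beta\|_1$ subject to

$$\|n^{-1}X^T\{Y-\dot b(X\beta)\}\|_\infty\le3\sigma\lambda_0,\qquad |\phi^T\{Y-\dot b(X\beta)\}|\le\sigma\sqrt{2\|\phi\|_1H(\phi)} \tag{2}$$

for all $\phi$ with $\mu(\phi)>0$. We set $\widetilde\beta=0$ if (2) is infeasible. The first constraint is that of Candès and Tao (2007). Checking residuals against further probe vectors goes back to Nemirovski (1985) and is the method of Goldenshluger (2009). What is new here is the choice of probes and their weights.

Define $\Psi(t)=t^4/\log(e+t)$ and

$$r_q=\begin{cases}\sqrt s\,\lambda_0,&2\le q<4,\\ s^{1-2/q}\log^{1/q}(es)\,\lambda_0,&4\le q\le\infty.\end{cases}$$

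**Theorem 1.** *Assume (C1), (C2) and (C4), and let $\Delta=\widetilde\beta-\beta^0$. With probability at least $1-p^{-2}$, we have $\|\Delta\|_1\le2B$ and*

$$\frac1n\sum_{i=1}^n\Psi\Big(\frac{|x_i^T\Delta|}{\sqrt{R\lambda_0}}\Big)\le C\quad\text{for every positive }R\ge\|\Delta\|_1. \tag{3}$$

*If (C3) also holds, then on the same event $\|\Delta\|_1\le Cs\lambda_0$ and $\|X\Delta\|_{n,q}\le C_qr_q$ for all $q\in[2,\infty]$.*

The estimator uses neither $s$ nor $q$. Its rates cannot be improved uniformly over designs, even in the linear model.

**Theorem 2.** *Let $b(t)=t^2/2$, let the errors be standard Gaussian, and fix $\gamma\in(0,1/2)$. There are $c,p_0>0$, depending only on $\gamma$, with the following property. If $p\ge p_0$, $s\le\min(p^\gamma,c/\lambda_0)$ and $q\in[2,\infty]$, then some $X$ satisfying (C1) and (C3) with $\kappa=1/8$ has*

$$\inf_{\widehat\eta}\ \sup_{\|\beta^0\|_0\le s,\ \|\beta^0\|_1\le1}\mathbb P\big(\|\widehat\eta-X\beta^0\|_{n,q}\ge cr_q\big)\ge\tfrac12 .$$

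*The infimum is over all $\mathbb R^n$-valued estimators.*

**Remark 1.** Inequality (3) needs neither sparsity nor an eigenvalue condition. For $\lambda_0\le1$, taking $R=2B$ gives the rate $\lambda_0^{1/2}$ when $q<4$ and $\{\lambda_0^2\log(e/\lambda_0)\}^{1/q}$ when $q\ge4$. Theorem 2 with $s\asymp1/\lambda_0$ shows that these rates are minimax over the unit $\ell_1$ ball when $p^{-\gamma}\le\lambda_0\le c$.

The next result shows that tuning does not repair the Lasso.

**Proposition 1.** *(i) Under (C1)–(C4) and $s\lambda_0\le c$, the default Lasso satisfies $\|X(\widehat\beta-\beta^0)\|_{n,q}\le Cs^{1-1/q}\lambda_0$ for all $q\ge2$, with probability at least $1-p^{-3}$.*

*(ii) In the model of Theorem 2, let $p=n\to\infty$ and $s\le n^\gamma$ be powers of two. There are a sign matrix $X$ with $X^TX=nI$ and an $s$-sparse $\beta^0$ with $\|\beta^0\|_1\to0$ such that, with probability tending to one,*

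$$\inf_{\lambda\ge0}\|X(\widehat\beta(\lambda)-\beta^0)\|_{n,q}\ge c_\gamma s^{1-1/q}\lambda_0\quad\text{for all }q\ge2.$$

Thus the squared $L_4$ error is of order $s^{3/2}\lambda_0^2$ for the Lasso and $s\sqrt{\log(es)}\,\lambda_0^2$ for $\widetilde\beta$. Up to logarithms, these reach $n^{-1/2}$ at $s=n^{1/3}$ and $s=n^{1/2}$ respectively.

## 3 Multiple Testing Procedures

### 3.1 Problem formulation

Now the pairs $(x_i,y_i)$ are i.i.d. and $n\to\infty$. Let $\Sigma=\mathbb E\{\ddot b(x_1^T\beta^0)x_1x_1^T\}$ and $\Theta=\Sigma^{-1}$. A procedure reports a set $\widehat S$ and a sign for each member. Let $V$ count the reported signs that differ from $\operatorname{sign}(\beta_j^0)$, with $\operatorname{sign}(0)=0$. Then

$$\mathrm{FDR_d}=\mathbb E\frac V{|\widehat S|\vee1},\quad \mathrm{FDV_d}=\mathbb EV,\quad \mathrm{FWER_d}=\mathbb P(V\ge1),\quad \mathrm{Power_d}=\mathbb E\frac{|\widehat S|-V}{s_0\vee1}.$$

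The level $\alpha\in(0,1)$ is fixed. We replace (C3) by the following condition.

- **(C5)** $\lambda_{\min}(\mathbb Ex_1x_1^T)\ge2\kappa$, $p\ge n$, and a tuning parameter $\tau$ satisfies $s\ell\ll\tau\ll\sqrt n/\ell^{3/2}$.

Such a $\tau$ exists exactly when $s=o(\sqrt n/\ell^{5/2})$.

### 3.2 The procedures

**GMT Procedure** (Cui et al., 2021). Let $\widehat\beta$ be the Lasso and $\Sigma_n=n^{-1}\sum_i\ddot b(x_i^T\widehat\beta)x_ix_i^T$. Let $\widehat\Theta_j$ minimize $\|\omega\|_1$ subject to $\|\Sigma_n\omega-e_j\|_\infty\le\lambda_n$, with a fixed rule for ties. Put

$$\widehat\beta_j^d=\widehat\beta_j+n^{-1}\widehat\Theta_j^TX^T\{Y-\dot b(X\widehat\beta)\},\qquad T_j=\sqrt n\,\widehat\beta_j^d/\widehat\Theta_{jj}^{1/2}.$$

Let $t_0$ be the infimum of those $t\in[0,\sqrt{2\log p-2\log\log p}]$ with $pG(t)\le\alpha(\#\{j:|T_j|\ge t\}\vee1)$, or $\sqrt{2\log p}$ if there are none. Report $\operatorname{sign}(T_j)$ whenever $|T_j|\ge t_0$.

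**New test statistics.** We set aside $\lceil n/\ell\rceil$ auxiliary observations, so that $n$ denotes the size of the main sample. Compute the default Lasso $\bar\beta$ on them and put $v=\ddot b(X\bar\beta)$. For a sufficiently large constant $C_1$, let $a_j\in\mathbb R^n$ attain

$$\widehat\sigma_j^2=\min\big\{P_n(a^2/v):\ \|n^{-1}X^Ta-e_j\|_\infty\le C_1/\tau,\ \|a\|_\infty\le\tau\big\}. \tag{4}$$

Given a pilot $\widehat\beta$ with $\widehat\eta=X\widehat\beta$, set

$$\widehat\beta_j^d=\widehat\beta_j+P_n\Big[a_j\,\frac{Y-\dot b(\widehat\eta)}{\ddot b(\widehat\eta)}\Big],\qquad T_j=\frac{\sqrt n\,\widehat\beta_j^d}{\widehat\sigma_j}, \tag{5}$$

with $T_j=0$ if any ingredient is undefined. We consider three pilots:

- **(P1)** the multiscale Dantzig selector;
- **(P2)** for coordinate $j$, the default weighted Lasso with $w=1+|a_j|$;
- **(P3)** the default ordinary Lasso.

Program (4) is a variant of that of Javanmard and Montanari (2014). Division by $\ddot b(\widehat\eta)$, and its analysis by contraction, follow Guo et al. (2021). Weighting one nuisance fit by the other appears in Tan (2020), for robustness to misspecification. In (P2) it makes the pilot minimize the Taylor remainder directly.

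**BMT (bounded-design multiple testing) Procedure.** Put $h_p=\sum_{k\le p}1/k$ and $t_k=G^{-1}\{\alpha k/(ph_p)\}$. Let $\widehat k$ be the largest $k$ with $\#\{j:|T_j|\ge t_k\}\ge k$. Report $\operatorname{sign}(T_j)$ whenever $|T_j|\ge t_{\widehat k}$, and report nothing if there is no such $k$. This is the rule of Benjamini and Yekutieli (2001) applied to (5). For a fixed $u>0$, the variant $\mathrm{BMT_{FDV}}$ uses the threshold $G^{-1}(u/p)$.

### 3.3 Theoretical results

**Theorem 3.** *Assume (C1), (C2), (C4) and (C5). Use (P1) or (P2), or use (P3) and assume in addition that $s=o(n^{1/3}/\ell)$. Then BMT satisfies $\limsup\mathrm{FDR_d}\le\alpha$, and $\mathrm{BMT_{FDV}}$ satisfies $\limsup\mathrm{FWER_d}\le\limsup\mathrm{FDV_d}\le u$. Moreover, BMT has $\mathrm{Power_d}\to1$ if $s_0\ge1$ and*

$$\min_{j\in S}\frac{\sqrt n|\beta_j^0|}{\sqrt{\Theta_{jj}}}-\sqrt{2\log(p/s_0)}\to\infty. \tag{6}$$

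Condition (6) is unchanged if $n$ is replaced by the total sample size. It is implied by the signal condition in Corollary 1 of Cui et al. (2021). The extra restriction on (P3) is necessary up to logarithms.

**Theorem 4.** *Consider Bernoulli responses with $b(t)=\log(2+e^t)$, that is, logistic regression with baseline probability $1/3$. Let $p\ge n^3$, and let $s$ be a perfect square with $(n/\ell)^{1/3}\ll s\le(n/\ell)^{2/5}$. There is a sequence of models with the following properties.*

1. *(C1), (C2) and (C4) hold with $\sigma=1/2$. The eigenvalues of $\mathbb Ex_1x_1^T$ and $\Sigma$ stay in a compact subset of $(0,\infty)$. Each row of $\Theta$ has at most $s+1$ nonzero entries.*
2. *GMT has $\mathrm{FDR_d}\to1$ for all deterministic tuning sequences with $2\lambda_0\le\lambda=O(\lambda_0)$ and $C_2\lambda_0\le\lambda_n\le1/s$. Here $C_2$ is an absolute constant.*
3. *If $\tau$ satisfies (C5), then BMT with (P3) also has $\mathrm{FDR_d}\to1$.*

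**Remark 2.** These models lie outside the assumptions of Cui et al. (2021), so their theorem is not contradicted. In part 3, replacing (P3) by (P1) or (P2) restores control, so the failure is caused by the pilot.

**Remark 3.** With (P2), BMT needs $O(p)$ convex programs of polynomial size. Pilot (P1) serves all weight vectors at once, but we do not know a polynomial-time estimator attaining the rates of Theorem 1. Our guarantees for testing are asymptotic, and the factor $h_p$ may be conservative in small samples.

# Supplementary Materials

## A Some useful lemmas

Throughout, $\xi_i$ are independent uniform signs.

**Lemma A.1** (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). *Let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\mathbb R^n$ be bounded. Then $\mathbb E\sup_T\sum\xi_i\varphi_i(t_i)\le\mathbb E\sup_T\sum\xi_it_i$. For convex increasing $F\ge0$,*

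$$\mathbb EF\Big(\tfrac12\sup_T\Big|\sum\xi_i\varphi_i(t_i)\Big|\Big)\le\mathbb EF\Big(\sup_T\Big|\sum\xi_it_i\Big|\Big).$$

**Lemma A.2** (Fan, Grama and Liu, 2013). *Let $\zeta_i$ be independent and centered, with $\sum\mathbb E\zeta_i^2=1$ and $|\mathbb E\zeta_i^k|\le\frac12k!\,\epsilon^{k-2}\mathbb E\zeta_i^2$ for $k\ge3$. As $\epsilon\to0$, $\mathbb P(\sum\zeta_i>t)/\{1-\Phi(t)\}\to1$ uniformly for $0\le t=o(\epsilon^{-1/3})$.*

**Lemma A.3** (Rudelson and Zhou, 2013). *Let $\Xi$ be an $N\times p$ matrix of independent uniform signs, with $N\ge Cs\ell$. With probability at least $1-2e^{-cN}$, every $u\in\mathcal C_s$ satisfies $\frac12\|u\|_2\le\|\Xi u\|_2/\sqrt N\le\frac32\|u\|_2$.*

**Lemma A.4.** *Assume (C1)–(C4). Let $w\ge1$ be nonrandom given $X$, with $\|w\|_{n,2}$ bounded, and let $s\lambda_0$ be sufficiently small. With probability at least $1-p^{-3}$, the error $\Delta$ of the default weighted Lasso satisfies $\|\Delta\|_1\le Cs\lambda_0$ and $P_n[w(X\Delta)^2]\le Cs\lambda_0^2$.*

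**Proof.** Outside an event of probability $2pe^{-9\ell/2}\le p^{-3}$, we have $\|n^{-1}X^T(w\varepsilon)\|_\infty\le\lambda/2$. Suppose $\|u\|_1\le1$ and (1) is no larger at $\beta^0+u$ than at $\beta^0$. Taylor's formula gives

$$b_-P_n[w(Xu)^2]\le3\lambda\|u_S\|_1-\lambda\|u_{S^c}\|_1.$$

Hence $u\in\mathcal C_s$. Since $w\ge1$, (C3) gives $\|u\|_1^2\le16sP_n[w(Xu)^2]/\kappa$, and both bounds follow for $u$. In particular $\|u\|_1<1$. If $\|\Delta\|_1>1$, convexity would allow $u=\Delta/\|\Delta\|_1$, a contradiction. So we may take $u=\Delta$. ∎

## B Proof of Theorem 1

### B.1 The distribution on sign patterns

We approximate a prediction error by multiplicative updates at decreasing scales. Counting such updates to bound covering numbers is due to Zhang (2002). Charging all scales to one relative-entropy budget is the device used for bounded orthonormal systems by Burstein, Iosevich and Krause (2026a, b).

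Let $\mathcal K=\{Xu:\|u\|_1\le1\}$. For integers $1\le k\le K$, put $\delta_k=2^{-k}$, $\rho_k=32^{k-K}$ and $N_k=\lceil32\ell/(\delta_k\rho_k)^2\rceil$. There is a set $I_{k,K}\subset[n]$ of size at most $N_k$ such that

$$f\in2\mathcal K,\quad\max_{i\in I_{k,K}}|f_i|\le\delta_k\quad\Longrightarrow\quad P_n(|f|-\delta_k)_+\le\delta_k\rho_k. \tag{B.1}$$

To see this, draw $N_k$ independent uniform indices from $[n]$, with empirical measure $P'$. Symmetrization, Lemma A.1 and the sub-Gaussian maximal inequality give

$$\mathbb E\sup_{f\in2\mathcal K}(P_n-P')(|f|-\delta_k)_+\le4\sqrt{2\ell/N_k}\le\delta_k\rho_k.$$

Some realization attains this bound, and we fix its set of indices as $I_{k,K}$.

Put $\bar x_i=(x_i,-x_i)\in[-1,1]^{2p}$. For $z\in\mathbb R^n$, let $\pi(z)$ be the probability vector on $[2p]$ proportional to $\exp(\sum_iz_i\bar x_i)$. Define $g(z)\in\mathcal K$ by $g_i(z)=\bar x_i^T\pi(z)$.

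The law $\mu$ is that of the following random pattern.

1. Draw $K\ge1$ with probability $2^{-K}$, and then $k$ uniformly from $[K]$.
2. Independently for $j\le k$, draw $z^j\in\mathbb Z^n$ supported on $I_{j,K}$. Its coordinates there are independent, and equal $m\in\mathbb Z$ with probability $\frac{1-t}{1+t}t^{|m|}$, where $t=\rho_j^3/2$.
3. With $g=g(\sum_{j\le k}\delta_jz^j)$, output $\phi=\operatorname{sign}(g)\,1\{|g|>3\delta_k\}$.

**Lemma B.1.** *For every $f\in\mathcal K$ and $K\ge1$, there are patterns $\phi^k$ and nonnegative vectors $h^k$, $k\in[K]$, with*

$$P_nh^k\le\delta_k\rho_k,\qquad\phi^kf\ge2\delta_k|\phi^k|-h^k,\qquad1\{|f|>5\delta_k\}\le|\phi^k|+h^k/\delta_k, \tag{B.2}$$

$$\sum_{k=1}^K\frac{4^{-k}H(\phi^k)}{K-k+1}\le C\ell. \tag{B.3}$$

**Proof.** Write $f_i=\bar x_i^T\pi^*$ for a probability vector $\pi^*$. Start from $z=0$ and run stages $k=1,\dots,K$. In stage $k$, as long as some $i\in I_{k,K}$ has $|f_i-g_i(z)|>\delta_k$, add $d=\delta_k\operatorname{sign}\{f_i-g_i(z)\}$ to $z_i$. By Hoeffding's lemma, this changes $\mathrm{KL}(\pi^*\|\pi(z))$ by

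$$-df_i+\log\sum_l\pi_l(z)e^{d\bar x_{il}}\le-d\{f_i-g_i(z)\}+d^2/2\le-\delta_k^2/2.$$

The divergence is nonnegative and initially at most $\ell$. Hence the numbers $m_k$ of updates in the stages satisfy

$$\sum_k4^{-k}m_k\le2\ell. \tag{B.4}$$

Let $g^k$ be $g(z)$ at the end of stage $k$. Set $\phi^k=\operatorname{sign}(g^k)1\{|g^k|>3\delta_k\}$ and $h^k=(|f-g^k|-\delta_k)_+$. The first part of (B.2) is (B.1). Where $\phi_i^k\ne0$, we have $\phi_i^kf_i\ge|g_i^k|-|f_i-g_i^k|\ge2\delta_k-h_i^k$. Where $\phi_i^k=0$ and $|f_i|>5\delta_k$, we have $h_i^k>\delta_k$. This proves (B.2).

Stage $j$ adds $\delta_jz^j$ for an integer vector $z^j$ supported on $I_{j,K}$, with $\|z^j\|_1\le m_j$. Since $\log\frac{1+t}{1-t}\le3t$ for $t\le1/2$, the probability of drawing these particular vectors gives

$$H(\phi^k)\le2\ell+2K+C\sum_{j\le k}\{(K-j+1)m_j+\ell4^j\rho_j\}.$$

Use $K-j+1\le(k-j+1)(K-k+1)$, including the case $j=1$, and $\sum_{k\ge j}4^{-k}(k-j+1)\le2\cdot4^{-j}$. The sum in (B.3) is then at most $C(\ell+\sum_j4^{-j}m_j+\ell\sum_j\rho_j)$. By (B.4), this is at most $C\ell$. ∎

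### B.2 Completing the proof

By the sub-Gaussian tail bound, $\beta^0$ violates (2) with probability at most $2pe^{-9\ell/2}+2e^{-2\ell}\sum_\phi\mu(\phi)\le p^{-2}$. Suppose it satisfies (2). Then $\|\widetilde\beta\|_1\le\|\beta^0\|_1\le B$, so $\|\Delta\|_1\le2B$ and $\Delta\in\mathcal C_s$.

Fix a positive $R\ge\|\Delta\|_1$ and put $f=X\Delta/R\in\mathcal K$. If $R\le\lambda_0$, the left side of (3) is at most $\Psi(1)$. Otherwise choose $K$ with $4^{K-1}<R/\lambda_0\le4^K$, and apply Lemma B.1.

By the mean value theorem, $D:=\dot b(X\widetilde\beta)-\dot b(X\beta^0)=R\omega f$ with $b_-\le\omega\le b_+$. Put $u_k=P_n|\phi^k|$. Both $\widetilde\beta$ and $\beta^0$ satisfy (2), so (B.2) gives

$$R\delta_k(2b_-u_k-b_+\rho_k)\le P_n(\phi^kD)\le2\sigma\sqrt{2u_kH(\phi^k)/n}.$$

Thus either $u_k\le b_+\rho_k/b_-$ or $u_k\le8\sigma^2H(\phi^k)/(b_-^2nR^2\delta_k^2)$. Since $nR^2\ge16^{K-1}\ell$, another use of (B.2) yields

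$$P_n1\{|f|>5\delta_k\}\le C\rho_k+C\,16^{-K}4^kH(\phi^k)/\ell.$$

Now $|X\Delta|/\sqrt{R\lambda_0}\le2^K|f|$, $|f|\le1$, and $\Psi$ is increasing. On $\{5\delta_k<|f|\le10\delta_k\}$ we have $\Psi(2^K|f|)\le C16^{K-k}/(K-k+1)$. Therefore

$$P_n\Psi(2^K|f|)\le\Psi(5)+C\sum_{k\le K}2^{k-K}+\frac C\ell\sum_{k\le K}\frac{4^{-k}H(\phi^k)}{K-k+1}\le C,$$

which proves (3).

The first constraint in (2) gives $b_-\|X\Delta\|_{n,2}^2\le P_n(D\,X\Delta)\le6\sigma\lambda_0\|\Delta\|_1$. Under (C3), it follows that $\|\Delta\|_1\le C's\lambda_0$ for some $C'\ge1$. Take $R=C's\lambda_0$, so that every argument $t$ of $\Psi$ in (3) is at most $T=\sqrt{C's}$. For $q<4$, use $t^q\le C_q\{1+\Psi(t)\}$. For $4\le q<\infty$, use $t^q\le T^{q-4}\log(e+T)\Psi(t)$. For $q=\infty$, use $\|X\Delta\|_\infty\le R$. In each case $\|X\Delta\|_{n,q}\le C_qr_q$. ∎

## C Proofs of Theorem 2 and Proposition 1

In the lower bounds, $\zeta=(1-2\gamma)/2$ and constants may depend on $\gamma$.

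### C.1 Proof of Theorem 2

**The design.** For a large constant $A\ge4e$, set

$$k=\lceil\zeta\log_2p\rceil,\qquad M=\lceil As^2/\log(es)\rceil\ge As,\qquad N=kM.$$

Then $k\asymp\ell$, and $N\le n$ if $c$ is small. Let $\Xi$ be an $N\times p$ random sign matrix. Form $X$ by repeating each row $\nu=\lfloor n/N\rfloor\ge n/(2N)$ times and filling the remaining rows with zeros. Call $\Xi$ *good* if the conclusion of Lemma A.3 holds. This has probability tending to one as $p\to\infty$, and it implies (C3) with $\kappa=1/8$.

We use parameters $\theta1_S$ with $|S|=s$ and $\theta=\sqrt{c_0}\lambda_0$, where $c_0\le\zeta$ is a small constant. Their $\ell_1$ norm is at most one.

**The case $q<4$, or $s$ bounded.** Fix a good $\Xi$. The sparse Varshamov–Gilbert lemma gives at least $e^{c's\ell}$ sets of size $s$ whose pairwise symmetric differences have size at least $s/2$. Their mean vectors are $\theta\sqrt s/4$ apart in $\|\cdot\|_{n,2}$, and each law has Kullback–Leibler divergence at most $9c_0s\ell/8$ from pure noise. For small $c_0$, Fano's inequality gives the lower bound $cr_2$. This suffices because $\|\cdot\|_{n,q}\ge\|\cdot\|_{n,2}$ and here $r_q\le Cr_2$.

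**The prior for $q\ge4$ and large $s$.** Split the rows of $\Xi$ into $k$ blocks of size $M$. Select one row from each block, uniformly and independently, and call the selection $J$. Let $W$ be the set of columns equal to $+1$ on all selected rows. Then $|W|$ is binomial with mean at least $p^{1-\zeta}/2$, so $\mathcal E=\{|W|\ge p^{1-\zeta}/4\}$ has probability tending to one.

On $\mathcal E$, draw a uniform $s$-subset $S$ of $W$ and let $\beta^0=\theta1_S$. Off $\mathcal E$, let $\beta^0=0$. Write $U_i=\sum_{l\in S}\Xi_{il}$, so that $U_i=s$ on the selected rows.

**The selected rows cannot be found.** We use a second-moment calculation of the kind in Ingster, Tsybakov and Verzelen (2010). Let $\mathbb Q$ be the law under which $(\Xi,J)$ is as above and $Y$ is independent standard Gaussian noise. Let $\Lambda$ be the density of the true law of $(\Xi,J,Y)$ with respect to $\mathbb Q$. With $t=\nu\theta^2$ and a conditionally independent copy $S'$ of $S$,

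$$\mathbb E_{\mathbb Q}[\Lambda^21_{\mathcal E}]=\mathbb E\Big[1_{\mathcal E}\exp\Big(t\sum_{i\le N}U_iU_i'\Big)\Big].$$

Our choices give

$$Nt\le c_0\ell,\qquad ts^2\le Cc_0\log(es),\qquad ts\le Cc_0.$$

Condition on $J$, the selected rows, $S$ and $S'$. The other rows remain independent sign vectors. For each of them, $U_iU_i'$ has mean $|S\cap S'|$ and sub-exponential norm at most $Cs$. Since $ts$ is small, its moment generating function at $t$ is at most $\exp(t|S\cap S'|+Ct^2s^2)$. The selected rows contribute $\exp(kts^2)$.

By comparison of sampling without and with replacement (Hoeffding, 1963, Theorem 4), on $\mathcal E$ we have

$$\mathbb E\big[e^{c_0\ell|S\cap S'|}\mid W\big]\le\exp\{s^2(2p)^{c_0}/|W|\}\le e^8.$$

It follows that

$$\mathbb E_{\mathbb Q}[\Lambda^21_{\mathcal E}]\le\exp(8+kts^2+CNt^2s^2)\le e^8(es)^{Cc_0k}.$$

Let $\widehat J$ be any guess of $J$ based on $(\Xi,Y)$, and let $\mathcal F$ be the event that it is right in at least $k/2$ blocks. Under $\mathbb Q$ the guess is independent of $J$, so $\mathbb Q(\mathcal F)\le2^kM^{-k/2}\le(es)^{-k/2}$. For small $c_0$, Cauchy–Schwarz gives $\mathbb P(\mathcal F\cap\mathcal E)^2\le e^{8-k/4}\to0$.

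**From guessing to prediction.** Given $\widehat\eta$, average it over the $\nu$ copies of each row. By Jensen's inequality this does not increase the loss. Let $\widehat J$ pick the largest average in each block.

Call a block *clean* if all its unselected rows have $U_i\le s/2$. A block fails to be clean with probability at most $Me^{-s/8}$, which is below $1/100$ for large $s$. By Markov's inequality, at most $k/4$ blocks are unclean with probability at least $0.96$. So for large $p$, with probability at least $0.9$, at least $k/4$ blocks are both clean and wrongly guessed.

In each such block, the selected row has mean $\theta s$ and the guessed row has mean at most $\theta s/2$. One of the two therefore has error at least $\theta s/4$. Hence

$$\|\widehat\eta-X\beta^0\|_{n,q}\ge\frac{\theta s}4\Big(\frac{k\nu}{4n}\Big)^{1/q}\ge\frac{\theta s}4(8M)^{-1/q}\ge cr_q.$$

If every good $\Xi$ admitted an estimator with worst-case failure probability below $1/2$, combining them would give overall failure probability at most $1/2+o(1)$. This contradicts the bound $0.9$. ∎

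### C.2 Proof of Proposition 1

Part (i) follows from Lemma A.4 and $\|X\Delta\|_{n,q}\le\|\Delta\|_1^{1-2/q}\|X\Delta\|_{n,2}^{2/q}$.

For (ii), index rows and columns by $\mathbb F_2^d$ and let $X_{il}=(-1)^{i\cdot l}$. Let $S$ be a subspace of size $s$, and let $\beta^0=2\lambda_01_S$. The Lasso soft-thresholds $\beta_l^0+g_l/\sqrt n$, where the $g_l$ are independent standard Gaussians. Put $\lambda_1=\zeta\lambda_0$. With probability tending to one:

- $\max_l|g_l|\le\frac32\sqrt\ell$ and $\sum_{l\in S}g_l/\sqrt n\le s\lambda_1/2$;
- at least $s^2$ indices $l\notin S$ have $|g_l|>2\zeta\sqrt\ell$, since this binomial count has mean $n^{1-2\zeta^2-o(1)}\gg n^{2\gamma}$.

If $\lambda<\lambda_1$, the second property gives $\|X\Delta\|_{n,q}\ge\|\Delta\|_2\ge s\lambda_1$.

If $\lambda\ge\lambda_1$, the first gives $\Delta_l\le g_l/\sqrt n-\lambda_1$ on $S$, so $\sum_{l\in S}\Delta_l\le-s\lambda_1/2$. This sum is the average of $X\Delta$ over the $n/s$ rows in $S^\perp$. Hence $\|X\Delta\|_{n,q}\ge s^{1-1/q}\lambda_1/2$. ∎

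## D Proof of Theorem 3

All $o(\cdot)$ terms below are deterministic bounds, uniform in $j$. Write $\eta=X\beta^0$.

### D.1 The weights

**Lemma D.1.** *With probability $1-O(p^{-2})$ over $X$ and the auxiliary sample, (C3) holds, $v=\ddot b(\eta)\{1+o(1/\ell)\}$, all programs (4) are feasible, $\|a_j\|_{n,2}\asymp1$, and $c\le\widehat\sigma_j^2\le\Theta_{jj}\{1+o(1/\ell)\}\le C$.*

**Proof.** By Hoeffding's inequality, both sample Gram matrices are entrywise within $C\ell/\sqrt n=o(1/s)$ of their expectation. So (C3) holds for both samples. Lemma A.4 gives $\|\bar\beta-\beta^0\|_1\le Cs\ell/\sqrt n=o(1/\ell)$, which proves the claim about $v$.

Condition on such a $\bar\beta$. For a generic row $x$, put $v(x)=\ddot b(x^T\bar\beta)$, $\bar\Sigma=\mathbb E\{v(x)xx^T\}$ and $\psi(x)=v(x)e_j^T\bar\Sigma^{-1}x$. Then

$$\mathbb E(\psi x)=e_j,\qquad\mathbb E(\psi^2/v)=(\bar\Sigma^{-1})_{jj}=\Theta_{jj}\{1+o(1/\ell)\},$$

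and $1/b_+\le\Theta_{jj}\le1/(2\kappa b_-)$.

Consider the candidate $a_i=\psi(x_i)1\{|\psi(x_i)|\le\tau\}$. Truncation changes each coordinate of $\mathbb E(\psi x)$ by at most $\mathbb E\psi^2/\tau\le C/\tau$. Since $\tau\lambda_0=o(1/\ell)$, Bernstein's inequality and a union bound give, for all $j$,

$$\|n^{-1}X^Ta-\mathbb E(n^{-1}X^Ta)\|_\infty\le C(\lambda_0+\tau\lambda_0^2)=o(1/\tau),$$

$$P_n(a^2/v)\le\mathbb E(\psi^2/v)+C(\tau\lambda_0+\tau^2\lambda_0^2).$$

This proves feasibility and the upper bounds. Finally, every feasible $a$ has $\|a\|_{n,2}\ge P_n(aX_j)\ge1/2$. ∎

### D.2 The main part and the remainders

Condition on a design and auxiliary sample as in Lemma D.1. The weights $a_j$ are then nonrandom. Let $\Delta$ be the error of the pilot used for coordinate $j$. From (5),

$$\widehat\beta_j^d-\beta_j^0=P_n[a_j\varepsilon/\ddot b(\eta)]+R_1+R_2+R_3,$$

where

$$\begin{aligned}
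R_1&=(e_j-n^{-1}X^Ta_j)^T\Delta,\\
R_2&=P_n\big[a_j\{\dot b(\eta)-\dot b(\widehat\eta)+\ddot b(\widehat\eta)X\Delta\}/\ddot b(\widehat\eta)\big],\\
R_3&=P_n\big[a_j\varepsilon\{1/\ddot b(\widehat\eta)-1/\ddot b(\eta)\}\big].
\end{aligned}$$

The following bounds hold for all $j$ with probability $1-O(p^{-2})$.

By Theorem 1 or Lemma A.4, $\|\Delta\|_1\le R:=Cs\lambda_0$. Thus $\sqrt n|R_1|\le Cs\sqrt\ell/\tau=o(\ell^{-1/2})$.

Next, $|R_2|\le CP_n[|a_j|(X\Delta)^2]\le C\|X\Delta\|_{n,4}^2$. For (P1), Theorem 1 bounds this by $Cs\sqrt{\log(es)}\lambda_0^2$. For (P2), Lemma A.4 bounds the middle expression by $Cs\lambda_0^2$. For (P3), Proposition 1 gives $Cs^{3/2}\lambda_0^2$. Under the respective sparsity conditions, $\sqrt n|R_2|=o(\ell^{-1/2})$.

For $R_3$, extend $1/\ddot b$ from $[-B-1,B+1]$ to a Lipschitz function $F$ on $\mathbb R$. Put

$$Z=\sup_{\|u\|_1\le R}\Big|\sum_ia_{ji}\varepsilon_i\{F(\eta_i+x_i^Tu)-F(\eta_i)\}\Big|.$$

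Symmetrize, and apply Lemma A.1 conditionally on $\varepsilon$ to the coordinates $a_{ji}\varepsilon_ix_i^Tu$. For $t>0$ this gives

$$\mathbb Ee^{tZ}\le\mathbb E\exp\Big(CtR\Big\|\sum_i\xi_ia_{ji}\varepsilon_ix_i\Big\|_\infty\Big)\le2p\,e^{Cnt^2R^2}.$$

Hence $Z\le CR\sqrt{n\ell}$ with probability at least $1-p^{-3}$, and $\sqrt n|R_3|\le Cs\ell/\sqrt n=o(\ell^{-1/2})$.

The conditional variance of $\sqrt nP_n[a_j\varepsilon/\ddot b(\eta)]$ is $P_n[a_j^2/\ddot b(\eta)]=\widehat\sigma_j^2\{1+o(1/\ell)\}$. Let $Z_j$ be this sum divided by its standard deviation. On an event $\mathcal G$ of probability $1-O(p^{-2})$,

$$T_j=\sqrt n\beta_j^0/\widehat\sigma_j+\{1+o(1/\ell)\}Z_j+o(\ell^{-1/2}). \tag{D.1}$$

The summands of $Z_j$ satisfy the hypothesis of Lemma A.2 with $\epsilon=C\tau/\sqrt n=o(\ell^{-3/2})$. So both conditional tails of $Z_j$ are asymptotically Gaussian in ratio up to $3\sqrt\ell$.

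Let $E_j(t)$ be the event that $|T_j|\ge t$ and $\operatorname{sign}(T_j)\ne\operatorname{sign}(\beta_j^0)$. For $t\le2\sqrt\ell$, a shift of $o(\ell^{-1/2})$ changes a Gaussian tail by a factor $1+o(1)$. Therefore

$$\mathbb P\{E_j(t)\cap\mathcal G\}\le\{1+o(1)\}G(t),\qquad0\le t\le2\sqrt\ell. \tag{D.2}$$

### D.3 Error rates and power

For large $p$, all thresholds lie in $[0,2\sqrt\ell]$. Summing (D.2) at $G^{-1}(u/p)$ gives $\mathrm{FWER_d}\le\mathrm{FDV_d}\le u+o(1)+p\,\mathbb P(\mathcal G^c)=u+o(1)$.

For BMT, the events $E_j(t_k)$ increase with $k$. Hence

$$\frac{1_{E_j(t_{\widehat k})}}{\widehat k}\le\sum_{k<p}\frac{1_{E_j(t_k)}}{k(k+1)}+\frac{1_{E_j(t_p)}}p.$$

By (D.2), the expectation of the right side on $\mathcal G$ is at most $\{1+o(1)\}\alpha/p$. Summing over $j$ gives $\mathrm{FDR_d}\le\alpha+o(1)$.

For power, put $k=\lceil s_0/2\rceil$. Since $G(t)\le e^{-t^2/2}$ and $s_0\le\sqrt p$,

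$$t_k\le\sqrt{2\log\{2ph_p/(\alpha s_0)\}}=\sqrt{2\log(p/s_0)}+o(1).$$

By (6), (D.1) and Lemma D.1, $\mathbb P\{\operatorname{sign}(\beta_j^0)T_j\ge t_k\}\to1$ uniformly over $j\in S$. By Markov's inequality, the fraction of $S$ with this property tends to one in probability. Once that fraction is at least $1/2$, we have $\widehat k\ge k$, and all these coordinates are reported with the correct sign. ∎

## E Proof of Theorem 4

### E.1 The model

Let $m=\sqrt s$ and $S=\{2,\dots,s+1\}$. Generate each row as follows.

- With probability $1/s$, set $x_{i1}=0$ and $x_{il}=1$ for all $l\in S$.
- Otherwise set $x_{i1}=1$, and draw $(x_{il})_{l\in S}$ uniformly among the sign vectors with sum $m$.
- In both cases, the remaining coordinates are independent uniform signs.

The second-moment matrix of $(x_{i1},m^{-1}\sum_{l\in S}x_{il})$ tends to $\begin{pmatrix}1&1\\1&2\end{pmatrix}$. By exchangeability, vectors supported on $S$ and orthogonal to $1_S$ are eigenvectors of $\mathbb Ex_ix_i^T$, with eigenvalue $1-1/s$. So all its eigenvalues eventually lie in $[1/3,3]$.

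Set $\beta^0=\theta1_S$ with $\theta=\lambda_0(s^{3/2}\lambda_0)^{-1/4}$. The assumptions on $s$ give

$$\theta\ll\lambda_0,\qquad\theta s\to0,\qquad\theta^2s^{3/2}\gg\lambda_0. \tag{E.1}$$

The linear predictor $\eta_i$ equals $\theta m$ when $x_{i1}=1$ and $\theta s$ otherwise. Thus $\Sigma$ is well conditioned and is diagonal outside the block $\{1\}\cup S$. This proves part 1. All statements below hold with probability tending to one.

### E.2 The Lasso

At most $2n/s$ rows have $x_{i1}=0$. By Hoeffding's inequality, $\|n^{-1}X^T\varepsilon\|_\infty\le\lambda_0$ and $\max_{l\ne1}|P_n(X_1X_l)|\le1/m+C\lambda_0=o(1)$.

Let $\widehat te_1$ minimize the Lasso objective along the first axis. Its optimality condition gives $|\dot b(\theta m)-\dot b(\widehat t)|=O(\lambda_0)$, so $\widehat t=\theta m+O(\lambda_0)\to0$. For $l\ne1$,

$$\big|P_n[X_l\{Y-\dot b(\widehat tX_1)\}]\big|\le\lambda_0+o(1)\,O(\lambda_0)+\frac2s\cdot\frac{\theta s}4<\lambda.$$

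Hence $\widehat te_1$ solves the full problem. By strict convexity of $b$, all solutions have the same fitted values and gradient. The strict inequality then shows that the solution is unique. Given $X$, the value $\widehat t$ is a function of $\sum_ix_{i1}y_i$, so it has at most $n+1$ possible values.

### E.3 The weights

The GMT statistic has the form (5), with $a_j=\ddot b(\widehat\eta)X\widehat\Theta_j$ and $\widehat\sigma_j^2=\widehat\Theta_{jj}$. For both procedures, $a_j$ is determined by $X$, the auxiliary sample and $\widehat t$. We claim that

$$\|n^{-1}X^Ta_j-e_j\|_\infty\le1/s,\qquad\widehat\sigma_j^2=\{1+o(1)\}\|a_j\|_{n,2}^2/\ddot b(0)\asymp1. \tag{E.2}$$

For BMT this follows from (4) and Lemma D.1. For GMT, the first part is the CLIME constraint.

To prove the second part for GMT, let $\Sigma(t)=\mathbb E\{\ddot b(tx_{i1})x_ix_i^T\}$ for $|t|\le1$, with sample version $\Sigma_n(t)$. This matrix is well conditioned and has the same block structure as $\Sigma$. Thus $\omega=\Sigma(t)^{-1}e_j$ has $\omega_j\asymp1$, $\|\omega\|_2\le C$ and $\|\omega\|_1\le C\sqrt s$. Bernstein's inequality gives

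$$\|\Sigma_n(t)\omega-e_j\|_\infty\le C(\lambda_0+\sqrt s\lambda_0^2)\le C\lambda_0$$

for all $j$ and all $t\in n^{-1}\mathbb Z\cap[-1,1]$.

Take the grid point nearest to $\widehat t$. Replacing $\Sigma_n(t)$ by $\Sigma_n=\Sigma_n(\widehat t)$ costs $O(\sqrt s/n)$, so $\omega$ is feasible for CLIME when $C_2$ is large. Hence $\|\widehat\Theta_j\|_1\le C\sqrt s$, and

$$|\widehat\Theta_j^T\Sigma_n\widehat\Theta_j-\widehat\Theta_{jj}|\le\lambda_n\|\widehat\Theta_j\|_1=o(1),\qquad|\widehat\Theta_{jj}-\omega_j|\le\lambda_n(\|\widehat\Theta_j\|_1+\|\omega\|_1)=o(1).$$

Since $\|\widehat\eta\|_\infty\to0$, this proves (E.2).

### E.4 The false discovery

We have $\ddot b(0)=2/9$ and $b'''(0)=2/27$. The vector $\{\dot b(\eta)-\dot b(\widehat\eta)\}/\ddot b(\widehat\eta)$ takes only two values. Where $x_{i1}=1$, it equals some $r=O(\lambda_0)$. Where $x_{i1}=0$, it equals

$$D=\frac{\dot b(\theta s)-\dot b(0)}{\ddot b(0)}=\theta s+\{1+o(1)\}\frac{\theta^2s^2}6.$$

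It is therefore exactly $Xu$ for $u=(r-D/m)e_1+(D/s)1_S$, and $\|u\|_1/s=o(\lambda_0)$. By (E.2),

$$\widehat\beta_j^d=\widehat\beta_j+u_j+o(\lambda_0)+N_j/\sqrt n,\qquad N_j=\sqrt nP_n[a_j\varepsilon/\ddot b(\widehat\eta)]. \tag{E.3}$$

Condition on $X$ and the auxiliary sample. With $\widehat t$ replaced by any fixed possible value, Hoeffding's inequality gives

$$\mathbb P\big(N_j^2>\tfrac34\log n\cdot\|a_j/\ddot b(\widehat\eta)\|_{n,2}^2\big)\le2n^{-3/2}.$$

There are at most $(n+1)(s+1)=o(n^{3/2})$ pairs of a possible value and an index $j\in\{1\}\cup S$. A union bound and (E.2) show that, for all these $j$,

$$N_j^2/\widehat\sigma_j^2\le\{27/8+o(1)\}\log n\le\{9/8+o(1)\}\log p.$$

For $j\in S$, we have $\widehat\beta_j+u_j=D/s=o(\lambda_0)$. Hence $\max_{j\in S}T_j^2\le\{9/8+o(1)\}\log p$. For the null coordinate $j=1$, (E.3) gives

$$\widehat\beta_1^d=\widehat t-D/m+O(\lambda_0)=-\{1+o(1)\}\theta^2s^{3/2}/6+O(\lambda_0).$$

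By (E.1), $|T_1|/\sqrt\ell\to\infty$, so both procedures report coordinate 1.

If $|\widehat S|\ge n$, the false discovery proportion is at least $1-s/n$. If $|\widehat S|<n$, the threshold $t$ either equals $\sqrt{2\log p}$ or satisfies $G(t)\le n/p\le p^{-2/3}$. In both cases $t^2\ge\{4/3-o(1)\}\log p$. Since $4/3>9/8$, no member of $S$ is reported, and the proportion equals one. Thus the directional false discovery proportion tends to one in probability, which proves parts 2 and 3. ∎
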